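# How Much Exploration Does ComBand Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ComBand is the exponentially weighted forecaster for bandit problems whose actions form a set $\mathcal S\subseteq\{0,1\}^d$. It mixes its weights with an exploration distribution, using a coefficient $\gamma$. In the ordinary multi-armed bandit problem the mixing can be omitted. We ask for which sets this remains true, and what happens when $\gamma$ is too small.

Fix a set whose elements have equally many ones, and an exploration distribution of full support. For every $\gamma\in[0,1]$ we determine the worst-case expected regret over $n$ rounds under the best constant learning rate, up to factors independent of $n$ and $\gamma$. The opponent may be non-oblivious. For $\gamma=0$ the regret is of order $\sqrt n$ if $\mathcal S$ is a product of linearly independent sets, and of order $n/\ln n$ otherwise. On a product of two or more nontrivial sets, a little exploration is much worse than none: the order $\sqrt n$ is attained only if $\gamma=\Theta(n^{-1/2})$ or $\gamma\le\exp(-\Omega(n^{3/4}))$.

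## 1 Introduction

Suppose a forecaster repeatedly selects a combinatorial object, such as a permutation or a spanning tree, and observes only the total loss of its selection. The forecaster ComBand of Cesa-Bianchi and Lugosi [7] estimates the losses of the components by least squares and feeds the estimates to exponential weights. In each round, with probability $\gamma$, it ignores the weights and draws from an exploration distribution $\mu$. Most of [7] is devoted to this exploration term. When $\gamma$ is of order $n^{-1/2}$, the regret after $n$ rounds is of order $\sqrt n$.

For the multi-armed bandit problem, ComBand reduces to Exp3, and Exp3 is known to work with $\gamma=0$. One may therefore wonder whether exploration is a requirement of ComBand or only of its analysis. We answer this question for every class of actions with equally many components, and for every value of $\gamma$. There are three kinds of classes.

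- If the actions are linearly independent, there is no harm in exploring too little.
- If the class consists of several such problems played in parallel, as in the multitask bandit problem, then $\gamma=0$ still gives regret of order $\sqrt n$. Yet $\gamma=n^{-100}$ gives regret of order $n/\ln n$ or more for every learning rate, although the forecaster will almost certainly never take an exploration step.
- For every other class, $\gamma=0$ gives regret of order $n/\ln n$ or more for every learning rate. The order $\sqrt n$ requires $\gamma=\Theta(n^{-1/2})$.

These are statements about ComBand with constant parameters, not about all forecasters. The class and $\mu$ are fixed, and the constants depend on them.

Section 2 sets up the problem and Section 3 reviews related work. The main theorem is stated in Section 4 and proved in Section 5. In Section 6 we classify the examples of [7].

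## 2 Statement of the problem

Let $\mathcal S\subseteq\{0,1\}^d$ be a class of $N\ge2$ actions spanning a linear space of dimension $r$. We assume that **every action has exactly $B$ ones**, as in all seven applications worked out in [7].

At each time $t=1,\dots,n$ the opponent selects $\ell_t\in[0,1]^d$, the forecaster draws $V_t\in\mathcal S$, and only $\ell_t^\top V_t$ is revealed. The vector $\ell_t$ may depend on $V_1,\dots,V_{t-1}$. If it does not, the opponent is *oblivious*. As in [7], the *expected regret* is
$$\max_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^n\ell_t^\top(V_t-u).$$

We call $\mathcal S$ a *product class* if the coordinates can be split into $m\ge1$ blocks so that
$$\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m ,$$
where each $\mathcal S_j$ is linearly independent. The factors are called *games* and their elements *arms*. By merging blocks, we may assume that every game has at least two arms. Then $r=1+\sum_j(|\mathcal S_j|-1)$, and $\mathcal S$ is linearly independent exactly when $m=1$.

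## 3 Relation to previous work

Exp3 was introduced with a mixing term by Auer et al. [3]. The term can be dropped because the loss estimates are nonnegative; see Stoltz [16] and Bubeck and Cesa-Bianchi [5, Chapter 3]. Kocák et al. [13] and Neu [15] replace mixing by a small bias in the estimates, which in [15] gives bounds that hold with high probability.

With linear losses the least-squares estimates may be negative, and mixing is the usual way to control them. Much work has gone into the choice of $\mu$. Dani, Hayes, and Kakade [9] use a barycentric spanner, and Cesa-Bianchi and Lugosi [7] use the uniform distribution. Bubeck, Cesa-Bianchi, and Kakade [6] use John's ellipsoid, which gives regret $O(B\sqrt{nr\ln N})$ for every class. See also Hazan and Karnin [11] and Vu, Loiseau, and Silva [18]. These works give upper bounds for a suitably chosen $\gamma$. Other forecasters avoid mixing by changing the regularizer or the estimator; see Abernethy, Hazan, and Rakhlin [1] and Maiti et al. [14].

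The known lower bounds address a different issue. Audibert, Bubeck, and Lugosi [2] show that exponential weights can have a suboptimal dependence on the dimension, even with full information. Cohen, Hazan, and Koren [8] determine the minimax dependence on the dimension up to logarithmic factors. Both bounds grow as $\sqrt n$. We know of no earlier result that identifies the classes on which ComBand needs mixing, or that gives its regret as a function of $\gamma$.

We borrow three tools: the convex hull property of weighted least squares (Ben-Tal and Teboulle [4]), the form of the pseudo-inverse estimator under product distributions (Swaminathan et al. [17]), and the classification of simple 0/1-polytopes by Kaibel and Wolff [12]. Lemma 11 is close in spirit to Flor's description of nonnegative idempotent matrices [10].

## 4 The forecasting strategy

We recall the forecaster of [7], treating the learning rate and the mixing coefficient as separate parameters.

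> **Algorithm** ComBand
>
> **Parameters:** a distribution $\mu$ with support $\mathcal S$, $\gamma\in[0,1]$, $\eta>0$.
>
> Start from the uniform distribution $q_0$ on $\mathcal S$. For $t=1,\dots,n$:
> 1. Draw $V_t$ from $p_{t-1}=(1-\gamma)q_{t-1}+\gamma\mu$.
> 2. Form $P_{t-1}=\sum_z p_{t-1}(z)zz^\top$ and its pseudo-inverse $P_{t-1}^+$.
> 3. Compute the pseudo-loss $\tilde\ell_t=(\ell_t^\top V_t)\,P_{t-1}^+V_t$.
> 4. Set $q_t(z)\propto q_{t-1}(z)\exp(-\eta\tilde\ell_t^\top z)$.

Let $R_n(\gamma,\eta)$ be the supremum of its expected regret over all opponents, and put
$$R_n^*(\gamma)=\inf_{\eta>0}R_n(\gamma,\eta).$$
We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on $\mathcal S$ and $\mu$.

**Theorem 1** *Let $\mathcal S\subseteq\{0,1\}^d$ consist of at least two vectors with equally many ones, and let $\mu$ have support $\mathcal S$. The following hold for all $n\ge n_0(\mathcal S,\mu)$.*

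*(i) If $\mathcal S$ is linearly independent, then $R_n^*(\gamma)\asymp\sqrt n+\gamma n$ for $0\le\gamma\le1$.*

*(ii) If $\mathcal S$ is linearly dependent and $1/n\le\gamma\le1$, then*
$$R_n^*(\gamma)\asymp\gamma n+\frac1{\gamma\ln\!\big(e+1/(\gamma^2n)\big)} .$$

*(iii) If $\mathcal S$ is not a product class and $0\le\gamma\le1/n$, then $R_n^*(\gamma)\asymp n/\ln n$.*

*(iv) If $\mathcal S$ is a linearly dependent product class and $0\le\gamma\le1/n$, then*
$$R_n^*(\gamma)\asymp\min\Big\{\frac n{\ln n},\ \sqrt n+\frac{n}{(\ln(1/\gamma))^{2/3}}\Big\},$$
*where the last fraction is zero for $\gamma=0$.*

The lower bound in (iii) uses only oblivious opponents. The following table shows some special cases.

| $\gamma$ | independent | dependent product | not a product |
|---|---|---|---|
| $n^{-1/2}$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| $n^{-\alpha}$, $\frac12<\alpha\le1$ | $\sqrt n$ | $n^\alpha/\ln n$ | $n^\alpha/\ln n$ |
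| $n^{-\alpha}$, $\alpha>1$ | $\sqrt n$ | $n/\ln n$ | $n/\ln n$ |
| $\exp(-n^\alpha)$, $0<\alpha\le\frac34$ | $\sqrt n$ | $n^{1-2\alpha/3}$ | $n/\ln n$ |
| $0$ | $\sqrt n$ | $\sqrt n$ | $n/\ln n$ |

All the lower bounds beyond the standard ones come from *accidents*. In an accident a rare action is drawn, another rare action receives a very negative pseudo-loss, and the forecaster follows this second action for a long time.

To see how a tiny $\gamma$ can cause one, take two games with two arms each, and let $\mu$ be uniform. Let $u$ be the current favorite, and let $w$ and $v$ be obtained from $u$ by switching the arm in the first and in the second game, respectively. Suppose that $w$ has probability $\varepsilon$, where $\gamma\ll\varepsilon\ll1$, and that $v$ and $v+w-u$ are seen only through exploration.

If $w$ is drawn and has loss one, least squares fits an additive function that is about $1/\varepsilon$ at $w$ and negligible at $u$. Its values at $v$ and $v+w-u$ must then differ by about $1/\varepsilon$. These two actions are equally likely, so the fit centers their values at zero. Hence $v$ receives a pseudo-loss of about $-1/(2\varepsilon)$, however small $\gamma>0$ is. With $\gamma=0$ its pseudo-loss would be at least $-1$.

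This accident requires the log-weight of $v$ to fall by about $\Lambda=\ln(1/\gamma)$ and then to come back. When $\eta n\le\Lambda$, each of the two trips has probability $O(\eta n/\Lambda)$. Balancing $n(\eta n/\Lambda)^2$ against $1/\eta$ gives the exponent $2/3$ in (iv).

## 5 Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal S$ and $\mu$ and may change from line to line. The horizon $n$ is assumed to exceed such a constant. Unmarked norms are Euclidean, and $\mathbb E_t$ is expectation given $V_1,\dots,V_{t-1}$.

### 5.1 Auxiliary results

Let $U$ be the span of $\mathcal S$. Let $W$ be the span of the differences of actions, so $\dim W=r-1$, and let $\Pi$ be the orthogonal projection onto $W$. Since all actions have $B$ ones, the all-ones vector satisfies $\Pi\mathbf 1=0$. The *state* of the forecaster is
$$\theta_t=\eta\,\Pi(\tilde\ell_1+\dots+\tilde\ell_t).$$
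We have $q_t(z)\propto\exp(-\theta_t^\top z)$, so a state $\theta$ determines $q$, $p$ and $P$. Note that $|\theta^\top(z-z')|\le\sqrt d\,\|\theta\|$ for all actions $z,z'$.

The opponent can compute the state. It can also end the game at any stopping time by playing zero losses from then on.

Since $p_{t-1}$ has full support, $P_{t-1}$ is invertible on $U$. Therefore
$$\mathbb E_t\,\tilde\ell_t^\top z=\ell_t^\top z\quad(z\in\mathcal S),\qquad \mathbb E_t[\theta_t-\theta_{t-1}]=\eta\Pi\ell_t, \tag{1}$$
$$\mathbb E_t\|\theta_t-\theta_{t-1}\|^2\le\eta^2B^2\|\ell_t\|_\infty^2\operatorname{tr}P_{t-1}^+, \tag{2}$$
$$\mathbb E_t\sum_zp_{t-1}(z)(\tilde\ell_t^\top z)^2\le B^2\,\mathbb E_t\,V_t^\top P_{t-1}^+V_t=B^2r. \tag{3}$$

The first lemma limits how far the state can travel, however small the sampling probabilities are.

**Lemma 2** *For every $p$ of full support and every $w\in\mathcal S$ we have $\|P^+w\|\le C/p(w)$. Consequently, for every stopping time $\sigma$ and all $k\ge0$, $x>0$, conditionally on the first $\sigma$ rounds,*
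$$\mathbb P\Big\{\max_{0\le j\le k}\|\theta_{\sigma+j}-\theta_\sigma\|>x\Big\}\le\frac{C\eta k}x. \tag{4}$$

**Proof:** Write the actions, in an orthonormal basis of $U$, as the rows of an $N\times r$ matrix $X$, and let $D=\operatorname{diag}(p)$. Then
$$p(w)P^+w=(X^\top DX)^{-1}X^\top De_w .$$
By Cramer's rule and the Cauchy–Binet formula, this is a weighted average of the vectors $X_I^{-1}(e_w)_I$, where $I$ ranges over the sets of $r$ independent rows. The weight of $I$ is proportional to $(\det X_I)^2\prod_{z\in I}p(z)$; see [4]. The averaged vectors do not depend on $p$, which proves the first claim.

It follows that $\mathbb E_t\|\theta_t-\theta_{t-1}\|\le\eta B\sum_wp_{t-1}(w)\|P_{t-1}^+w\|\le C\eta$. Markov's inequality gives (4). ∎

The next lemma is the standard analysis of exponential weights. For a nonempty $F\subseteq\mathcal S$, let $q^F$ be $q$ conditioned on $F$. Put $\mathrm{KL}_t^F=\mathrm{KL}(q_{t-1}^F\,\|\,q_t^F)$.

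**Lemma 3** *For $u\in F$,*
$$\eta\sum_{z\in F}q_{t-1}^F(z)\,\tilde\ell_t^\top(z-u)=\ln\frac{q_t^F(u)}{q_{t-1}^F(u)}+\mathrm{KL}_t^F. \tag{5}$$
*We always have $\mathrm{KL}_t^F\le2\eta\max_{z\in F}|\tilde\ell_t^\top z|$. If $\eta\tilde\ell_t^\top z\ge-J$ on $F$, where $J\ge0$, then*
$$\mathrm{KL}_t^F\le\tfrac12e^J\eta^2\sum_{z\in F}q_{t-1}^F(z)(\tilde\ell_t^\top z)^2 .$$
*If this condition holds with $F=\mathcal S$ in all rounds, the expected regret is at most*
$$\frac{\ln N}\eta+\tfrac12e^J\eta B^2rn+\gamma Bn. \tag{6}$$

**Proof:** Let $Z=\sum_{z\in F}q_{t-1}^F(z)e^{-\eta\tilde\ell_t^\top z}$. The logarithm in (5) equals $-\eta\tilde\ell_t^\top u-\ln Z$, and
$$\mathrm{KL}_t^F=\ln Z+\eta\sum_{z\in F}q_{t-1}^F(z)\tilde\ell_t^\top z .$$
This gives (5) and the first bound. The second bound follows from $\ln Z\le Z-1$ and from $e^{-x}\le1-x+e^Jx^2/2$ for $x\ge-J$. To obtain (6), sum (5) over $t$ and use (1), (3) and $(1-\gamma)q\le p$. ∎

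**Lemma 4** *Let $\mathcal S$ be a product of $m$ linearly independent sets (singletons are allowed), and let $p=p^1\otimes\dots\otimes p^m$ have full support. Then, for $v,w\in\mathcal S$,*
$$v^\top P^+w=\sum_{j=1}^m\frac{\mathbb 1\{v_j=w_j\}}{p^j(w_j)}-(m-1)\ \ge\ 1-m .$$

**Proof:** Indicators of arms and constants are restrictions to $\mathcal S$ of linear functions. So the middle expression equals $v^\top h$ for some vector $h$. If $V$ has law $p$, independence of the games gives
$$Ph=\sum_j\mathbb E[V\mid V_j=w_j]-(m-1)\mathbb EV=w .$$
Hence $v^\top h=v^\top P^+w$. ∎

Every action is a vertex of the convex hull of $\mathcal S$. Two actions are *neighbors* if they are joined by an edge of this polytope. The edge directions at any vertex span $W$, so every action has at least $r-1$ neighbors.

**Lemma 5** *If $\mathcal S$ is not a product class, some action has more than $r-1$ neighbors.*

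**Proof:** Otherwise the polytope is simple. Kaibel and Wolff [12] prove that every simple 0/1-polytope of full dimension is a Cartesian product of 0/1-simplices. Apply this after projecting onto $r-1$ coordinates that determine the others on the affine hull of $\mathcal S$. We find that $\mathcal S$ is an affine bijective image of a product of affinely independent sets.

Each of the $d$ coordinates is then a sum of functions of single factors. It takes at most two values, so it depends on at most one factor. Grouping the coordinates accordingly writes $\mathcal S$ as a product of affinely independent sets. Within each of these the number of ones is constant and positive, so each is linearly independent. ∎

The loss vector $\mathbf 1-u$ will be used repeatedly. It gives loss zero to the action $u$ and loss at least one to every other action.

**Lemma 6** *For all $\gamma$ and $\eta$, oblivious opponents force*
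$$R_n(\gamma,\eta)\ge c\big(\sqrt n+\gamma n+\min\{n,1/\eta\}\big).$$

**Proof:** Take a coordinate that is not constant on $\mathcal S$. Put independent fair bits on it, and losses $1/2$ on all other coordinates. On average the forecaster loses $nB/2$, and the best action loses at most $nB/2-c\sqrt n$. This gives the first term.

For the other terms, let $\ell_t=\mathbf 1-u$ in all rounds. The regret is at least $\sum_t\mathbb E[1-p_{t-1}(u)]$, and $1-p(u)\ge c\gamma$ in every state. Moreover $1-p(u)\ge c$ when $\|\theta\|\le1$. By (4), $\mathbb P\{\|\theta_t\|\le1\}\ge1/2$ for $0\le t\le c/\eta$. ∎

### 5.2 Upper bounds

**Proposition 7**

*(a) If $\mathcal S$ is linearly independent, then $R_n^*(\gamma)\le C(\sqrt n+\gamma n)$.*

*(b) If $\mathcal S$ is a product class, then $R_n^*(0)\le3B\sqrt{nr\ln N}$.*

*(c) For $\gamma>0$ and $\Gamma=e+1/(\gamma^2n)$, we have $R_n^*(\gamma)\le C\big(\gamma n+1/(\gamma\ln\Gamma)\big)$.*

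*(d) For $\gamma\le1/n$, we have $R_n^*(\gamma)\le Cn/\ln n$.*

**Proof:** (a) By Lemma 4 with $m=1$, the pseudo-losses of actions are nonnegative. Use (6) with $J=0$ and $\eta=n^{-1/2}$.

(b) The bound is trivial if $n<r\ln N$. Otherwise let $\eta=\sqrt{\ln N/(B^2rn)}$, so that $\eta Bm\le1$. For $\gamma=0$ every $p_t$ is a product distribution. By Lemma 4 we may use (6) with $J=1$.

(c) Let $M=\sum_z\mu(z)zz^\top$ and $G=\max_zz^\top M^+z$. Since $P\succeq\gamma M$, we have $|\tilde\ell_t^\top z|\le BG/\gamma$. Take $J=\frac12\ln\Gamma$ and $\eta=\gamma J/(BG)$. Then (6) is at most
$$\frac C{\gamma\ln\Gamma}+C\gamma n\sqrt\Gamma\ln\Gamma .$$
This suffices, because $\sqrt\Gamma\ln\Gamma\le C\Gamma/\ln\Gamma$ and
$$\gamma n+\frac1{\gamma\ln\Gamma}=\gamma n\Big(1+\frac{\Gamma-e}{\ln\Gamma}\Big)\ge\frac{\gamma n\Gamma}{e\ln\Gamma}.$$

(d) Let $\eta=\ln n/(4dn)$, and let $\sigma$ be the first time at which $\|\theta_t\|>\ln n/(2\sqrt d)$. In rounds $t\le\sigma$ every action has probability at least $1/(2N\sqrt n)$. Hence $\operatorname{tr}P_{t-1}^+\le C\sqrt n$ and $\eta|\tilde\ell_t^\top z|\le1$.

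By (1), the stopped state is the sum of a martingale and a drift of norm at most $\eta n\sqrt d=\ln n/(4\sqrt d)$. By (2), the martingale has second moment at most $C\eta^2n^{3/2}$. Chebyshev's inequality gives $\mathbb P\{\sigma\le n\}\le C/\sqrt n$. So the rounds after $\sigma$ contribute at most $C\sqrt n$ to the expected regret. The rounds up to $\sigma$ contribute at most $Cn/\ln n$, by (6) with $J=1$. ∎

**Proposition 8** *If $\mathcal S$ is a product class, $\gamma>0$ and $\Lambda=\ln(1/\gamma)\ge(\ln n)^{3/2}$, then*
$$R_n^*(\gamma)\le C\big(\sqrt n+n\Lambda^{-2/3}\big).$$

**Proof:** Take $\eta=\min\{\Lambda^{2/3}/n,\ n^{-1/2}\}$. It suffices to prove
$$R_n(\gamma,\eta)\le C\Big(\frac1\eta+\eta n+n\Big(\frac{\eta n}\Lambda\Big)^2\Big). \tag{7}$$

*One phase.* Consider the play starting from an arbitrary state $\theta^\circ$. The *depth* of an arm $s$ of game $j$ is $\ln(\max_{s'}q^j(s')/q^j(s))$, where $q^j$ is the marginal of $q$. It is a $\sqrt d$-Lipschitz function of the state.

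The number of arms is a constant. By the pigeonhole principle there is an $L$ with $c\Lambda\le L\le\Lambda/(8m)$ such that no depth at $\theta^\circ$ lies in $(L,8mL]$. Let $F$ be the product set of those actions whose arms all have depth at most $L$ at $\theta^\circ$.

The phase ends at the first time $\sigma$ at which $\|\theta_t-\theta^\circ\|>L/(2\sqrt d)$, or at time $n$ if that comes first. By (4),
$$\mathbb P\{\sigma<n\}\le C\eta n/\Lambda. \tag{8}$$

Put $\alpha=e^{-3mL/2}/N$. Since $L\ge c(\ln n)^{3/2}$, we have $\alpha\le1/n\le\eta$. In every state before the end of the phase,
$$q(z)\ge\alpha\ \ (z\in F),\qquad q(\mathcal S\setminus F)+\gamma\le C\alpha^5 .$$
Hence the correlation matrix $Q$ of $q^F$ satisfies
$$(1-C\alpha^5)Q\preceq P\preceq Q+C\alpha^5I,$$
and its nonzero eigenvalues are at least $c\alpha$. For $x$ in the span of $F$, it follows that $|x^\top P^+x-x^\top Q^+x|\le C\alpha^3\|x\|^2$. Polarization and Lemma 4 give $z^\top P^+w\ge-m$ for all $z,w\in F$.

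We now bound $\mathbb E_t\mathrm{KL}_t^F$ using Lemma 3. If $V_t\in F$, we may take $J=1$. Since $q^F\le2p$, this case contributes at most $C\eta^2$, by (3). If $V_t=w\notin F$, we use $z^\top P^+z\le1/p(z)$ and the Cauchy–Schwarz inequality to get
$$|z^\top P^+w|\le(p(z)p(w))^{-1/2}.$$
This case contributes at most $C\eta\sum_{w\notin F}\sqrt{p(w)/\alpha}\le C\eta\alpha^2\le C\eta^2$.

Replacing $p$ by $q^F$ changes the expected loss of a round by at most $C\alpha^5\le C\eta$. Summing (5), we find that for $u\in F$ the expected regret against $u$ during the phase is at most
$$\frac1\eta\,\mathbb E\ln\frac{q_\sigma^F(u)}{q_{\theta^\circ}^F(u)}+C\eta n. \tag{9}$$

*Two phases.* Fix any action $u$. Start a phase at $\theta_0=0$, where $F=\mathcal S$, and let it end at time $\sigma_1$. If $\sigma_1<n$, start a second phase there, with its own $L$ and $F$. We claim that the conditional expected regret against $u$ after time $\sigma_1$ is at most
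$$\frac1\eta\ln\frac1{q_{\sigma_1}(u)}+\mathbb 1\{\sigma_1<n\}\Big(C\eta n+Cn\frac{\eta n}\Lambda\Big). \tag{10}$$

This is clear if $\sigma_1=n$. If $\sigma_1<n$ and $u\in F$, it follows from (8) and (9), since the regret after the second phase is at most $Bn$. If $u\notin F$, then
$$\ln(1/q_{\sigma_1}(u))\ge c\Lambda\ge B\eta n ,$$
so (10) is at least the trivial bound $Bn$.

Add the expectation of (10) to the bound (9) for the first phase. The terms $\ln q_{\sigma_1}(u)$ cancel, and (8) yields (7). ∎

### 5.3 Steering, waiting, and recovery

In this subsection we assume $\gamma\le1/2$ and fix an action $u$. All loss vectors used here make $u$ an optimal action. The regret against $u$ is then a sum of nonnegative terms, and it can be bounded from below on any convenient event.

The polyhedron
$$\mathcal A_u=\{a\in W:\ a^\top(z-u)\ge1\text{ for all }z\in\mathcal S\setminus\{u\}\}$$
contains $\Pi(\mathbf 1-u)$ and contains no line, so it has a vertex. For a vertex $a$, let $T(a)$ be the set of actions whose constraint is tight. The vectors $z-u$ with $z\in T(a)$ span $W$. In the state $a\ln(1/\varepsilon)$, the actions of $T(a)$ have weight $\varepsilon$ relative to $u$, and all other actions except $u$ have less.

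The opponent can bring the forecaster close to this state by using very small losses.

**Lemma 9** *Let $a$ be a vertex of $\mathcal A_u$ and let $0<\delta\le1$. There is a constant $C_1=C_1(\mathcal S,\delta)$ with the following property. If $\varepsilon\le1/e$ and $\eta\ge\varepsilon\ln(1/\varepsilon)$, then there is a fixed sequence of $\tau\le C_1/\varepsilon$ loss vectors, each of which makes $u$ optimal, such that*
$$\mathbb P\{\|\theta_\tau-a\ln(1/\varepsilon)\|\le\delta\}\ge1/2 .$$

**Proof:** Let $s=\ln(1/\varepsilon)$ and let $\zeta>0$ be a small constant. Starting from $s_0=0$, put $s_t=s_{t-1}+\Delta_t$ until $s_\tau=s$, where
$$\Delta_t=\min\Big\{\frac\eta{2\|a\|_\infty},\ \ \zeta\sqrt\varepsilon\,e^{-s_{t-1}/2},\ \ s-s_{t-1}\Big\}.$$
Comparison with an integral gives $\sum_t\Delta_te^{s_{t-1}/2}\le2/\sqrt\varepsilon$. Therefore
$$\sum_t\Delta_t^2e^{s_{t-1}}\le2\zeta,\qquad \tau\le\frac{2\|a\|_\infty s}\eta+\frac2{\zeta\varepsilon}+1\le\frac{C_1}\varepsilon .$$

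The opponent plays $\ell_t=(\Delta_t/\eta)(a+\|a\|_\infty\mathbf 1)$, which lies in $[0,1]^d$ and makes $u$ optimal. By (1), $\theta_t-s_ta$ is a martingale. Stop it when its norm first exceeds $\delta$.

Until then, $u$ and the actions of $T(a)$ have probability at least $ce^{-s_{t-1}}$ in round $t$. They span $U$, so $\operatorname{tr}P_{t-1}^+\le Ce^{s_{t-1}}$. By (2), the stopped martingale has second moment at most $C\zeta$. Choose $\zeta$ so that this is at most $\delta^2/2$. ∎

Next, suppose the opponent plays $\lambda(\mathbf 1-u)$ with $\lambda\in[0,1]$. The state does not change as long as $u$ is drawn. Say that *$w$ comes first within $k$ rounds* if some action other than $u$ is drawn in the next $k$ rounds, and the first such action is $w$. If $1-p(u)\le\min\{1/2,\ K/k\}$ for some $K>0$, then
$$\mathbb P\{w\text{ comes first within }k\text{ rounds}\}=\sum_{j<k}p(u)^jp(w)\ge e^{-2K}k\,p(w). \tag{11}$$

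Finally, an accident takes a long time to repair.

**Lemma 10** *Suppose that at a stopping time $\sigma$ we have $\theta_\sigma^\top(u-v)\ge\eta k$ for some action $v$ and some $k>0$, and that at least $k$ rounds remain. If the opponent plays $\mathbf 1-u$ from then on, the conditional expected regret against $u$ in the remaining rounds is at least $ck$.*

**Proof:** By (4), with probability at least $1/2$ we have $\|\theta_{\sigma+j}-\theta_\sigma\|\le\eta k/\sqrt d$ for all $0\le j\le ck$. In all these states $q(u)\le q(v)$, and hence $1-p(u)\ge1/4$. ∎

### 5.4 Accidents

The following lemma is the source of the negative pseudo-losses.

**Lemma 11** *Let $\nu$ be nonnegative weights on $\mathcal S\setminus\{u\}$ with support $T$, and suppose that the vectors $z-u$, $z\in T$, span $W$. Put*
$$H_\nu=\sum_z\nu(z)(z-u)(z-u)^\top,\qquad k_\nu(v,w)=(v-u)^\top H_\nu^+(w-u).$$
*If $|T|>r-1$, or if $u$ has more than $r-1$ neighbors, then $k_\nu(v,w)<0$ for some neighbor $v$ of $u$ and some $w\in T$.*

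**Proof:** Suppose that all these numbers are nonnegative. For a neighbor $v$, the identity $v-u=H_\nu H_\nu^+(v-u)$ reads
$$v-u=\sum_{w\in T}\nu(w)k_\nu(v,w)(w-u).$$
Choose $b\in W$ exposing the edge between $u$ and $v$. That is, $b^\top(v-u)=0$, and $b^\top(z-u)>0$ for all actions $z\ne u,v$. Multiplying the identity by $b^\top$ shows that $k_\nu(v,w)=0$ for $w\in T\setminus\{v\}$. The identity then forces $v\in T$.

Thus the edge directions at $u$ are pairwise orthogonal for the inner product defined on $W$ by $H_\nu^+$. They span $W$, so there are exactly $r-1$ of them. If some $w\in T$ were not a neighbor, then $w-u$ would be orthogonal to all of them, which is impossible. So $|T|=r-1$ as well, contrary to the hypothesis. ∎

We apply the lemma in two situations, which involve a scale $\varepsilon>0$ and a small constant $\beta$. In the first, exploration is negligible. In the second, it dominates the weights of the rare actions.

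(A) $\mathcal S$ is not a product class and $\gamma\le\beta\varepsilon$.

(B) $\mathcal S$ is linearly dependent and $\varepsilon=\beta\gamma$.

**Lemma 12** *In each situation there are actions $u,v,w$, a vertex $a$ of $\mathcal A_u$, and positive constants $\beta,\delta,\varepsilon_0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and $\|\theta-a\ln(1/\varepsilon)\|\le\delta$, then $\gamma\le1/2$ and*
$$1-p(u)\le C\varepsilon,\qquad p(w)\ge c\varepsilon,\qquad (v-u)^\top P^+w\le-c/\varepsilon. \tag{12}$$
*In situation (B) we may take $\delta=1$, and we also have $q(u)\ge1/2$ and $q(v)\asymp\varepsilon$.*

**Proof:** Let $\bar z$ and $\Sigma$ be the mean and the covariance matrix of $p$, and let $h=P^+w$. Multiplying $Ph=w$ by $\mathbf 1^\top$ gives $\bar z^\top h=1$. Hence $\Sigma h=w-\bar z$. Since $\Sigma$ has range $W$,
$$(v-u)^\top P^+w=(v-u)^\top\Sigma^+(w-\bar z), \tag{13}$$
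where
$$\Sigma=\sum_zp(z)(z-u)(z-u)^\top-(\bar z-u)(\bar z-u)^\top .$$

(A) Let $u$ be given by Lemma 5. Let $a$ be any vertex of $\mathcal A_u$, and let $\nu$ be the indicator of $T(a)$. Take $v,w$ from Lemma 11.

As $\beta,\delta,\varepsilon_0\to0$, we have $p(z)/\varepsilon\to\nu(z)$ for $z\ne u$, uniformly over the allowed $\theta$, $\gamma$ and $\varepsilon$. Hence $\bar z\to u$ and $\Sigma/\varepsilon\to H_\nu$, which is invertible on $W$. So $\varepsilon$ times (13) tends to $k_\nu(v,w)<0$. Fixing small enough constants gives (12).

(B) Let $u$ be any action and let $\nu$ be the restriction of $\mu$ to $\mathcal S\setminus\{u\}$. Its support has $N-1>r-1$ elements. Take $v,w$ from Lemma 11.

Let $b$ expose the edge between $u$ and $v$. Adding a large multiple of $b$ to a suitable positive multiple of $\Pi(\mathbf 1-u)$ gives a point of $\mathcal A_u$ at which the constraint of $v$ is tight. Hence there is a vertex $a$ with $v\in T(a)$. For $\delta=1$ and small $\varepsilon$, we get $q(u)\ge1/2$, $q(v)\asymp\varepsilon$, and
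$$p(z)/\gamma=\mu(z)+O(\beta)\qquad(z\ne u).$$
As $\beta,\gamma\to0$, it follows that $\gamma$ times (13) tends to $k_\nu(v,w)<0$. Fix $\beta$ small, and then $\varepsilon_0$. ∎

**Proposition 13** *In each of the situations (A) and (B) there is a constant $C_2\ge1$ such that, if*
$$\varepsilon\le\varepsilon_0,\qquad n\ge C_2/\varepsilon,\qquad\eta\ge C_2\,\varepsilon\ln(1/\varepsilon),$$
*then an oblivious opponent forces expected regret at least $c/\varepsilon$.*

**Proof:** We may assume $\varepsilon_0\le1/e$. The opponent plays the sequence of Lemma 9, and then $\mathbf 1-u$ until the end. With probability at least $1/2$, the steering ends in a state where (12) holds. By (11), with conditional probability at least $c$, the action $w$ then comes first within $\lceil1/\varepsilon\rceil$ rounds. Its loss is at least one, so right after this draw
$$\theta^\top(u-v)\ge\frac{c\eta}\varepsilon-C\ln\frac1\varepsilon\ge\frac{c\eta}{2\varepsilon},$$
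provided $C_2$ is large. If $C_2$ is large, enough rounds also remain to apply Lemma 10 with $k=c/(2\varepsilon)$. ∎

When $\gamma$ is only slightly smaller than $n^{-1/2}$, this falls short of (ii) by a logarithmic factor. The sharp bound comes from many smaller accidents. For linearly dependent $\mathcal S$, let $C_0=\max\{1,C_2/\beta\}$, with the constants of situation (B).

**Proposition 14** *If $\mathcal S$ is linearly dependent and $\gamma\ge C_0/n$, then for every $\eta$*
$$R_n(\gamma,\eta)\ge\frac c{\gamma\ln\Gamma},\qquad\text{where }\Gamma=e+\frac1{\gamma^2n}.$$

**Proof:** If $\Gamma$ is at most a constant, the term $\gamma n$ in Lemma 6 suffices. So we may assume that $\Gamma$ is larger than any given constant. Then $\gamma$ is small.

Use situation (B), and put $J=\eta/\gamma$. Proposition 13 gives regret $c/\gamma$ when $J\ge C_3\ln(1/\gamma)$, for a constant $C_3$. Lemma 6 gives regret $c/(\gamma\max\{1,J\})$. If $\gamma\le n^{-2/3}$, then $\ln\Gamma\ge\frac12\ln(1/\gamma)$, and these two bounds cover all $J$. It remains to treat the case
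$$\gamma n\ge\gamma^{-1/2},\qquad \frac2b\ln\Gamma\le J\le C_3\ln\frac1\gamma,$$
where $b\in(0,1]$ is a constant chosen below.

*The opponent.* Put $D_t=\theta_t-a\ln(1/\varepsilon)$ and $I_t=\mathbb 1\{\|D_{t-1}\|\le1\}$. For a small constant $\zeta\le1/2$, the opponent plays
$$\ell_t=\mathbf 1-u\quad\text{if }I_t=1,\qquad \ell_t=\frac\zeta J\Big(\mathbf 1-\frac{D_{t-1}}{\|D_{t-1}\|}\Big)\quad\text{if }I_t=0 .$$
We use (1), (2) and $\operatorname{tr}P^+\le C/\gamma$. If $I_t=0$, the conditional expected increase of $\|D_t\|^2$ is at most
$$-2\zeta\gamma\|D_{t-1}\|+C\zeta^2\gamma\le-\zeta\gamma\|D_{t-1}\| .$$
If $I_t=1$, it is at most $C\gamma J^2$. Summing over $t\le k$ gives
$$\zeta\gamma\sum_{t\le k}\mathbb E\max\{1,\|D_{t-1}\|\}\le\|D_0\|^2+C\gamma J^2\sum_{t\le k}\mathbb EI_t. \tag{14}$$
Here $\|D_0\|^2\le C\ln^2(1/\gamma)\le\zeta\gamma n/8$.

Applying (14) with $k=n$ shows that some $k\in[n/4,n)$ satisfies $\mathbb E\|D_k\|\le CJ^2$. Applying it with this $k$ gives
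$$\sum_{t\le k}\mathbb EI_t\ge cn/J^2 .$$
The opponent ends the game at time $k$.

*The cost of one accident.* Suppose $I_t=1$. By (12), the action $w$ is drawn with probability at least $c\gamma$. In that case the log-odds of $v$ against $u$ increase by some $X\ge c_1J$, where $c_1$ is a constant. Set $b=\min\{1,c_1,1/(2C_3)\}$, and let
$$\pi=\frac{q_{t-1}(v)}{q_{t-1}(u)+q_{t-1}(v)}\asymp\gamma .$$
The chain rule for relative entropy, applied to the set $\{u,v\}$, gives
$$\mathrm{KL}_t^{\mathcal S}\ge\tfrac12\big(\ln(1-\pi+\pi e^X)-\pi X\big).$$
The right-hand side increases with $X\ge0$, so we may replace $X$ by $bJ$. We have $\pi e^{bJ}\le C\sqrt\gamma\le1$ and $bJ\ge3$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain $\mathrm{KL}_t^{\mathcal S}\ge\pi e^{bJ}/8$. Hence
$$\sum_{t\le k}\mathbb E\,\mathrm{KL}_t^{\mathcal S}\ge\frac{cn\gamma^2e^{bJ}}{J^2}\ge\frac{ce^{bJ}}{\Gamma J^2}\ge\frac{ce^{bJ/2}}{J^2}.$$

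*The regret.* Since $u$ minimizes $a^\top z$ over $\mathcal S$,
$$\mathbb E\ln q_k(u)\ge-\ln N-\sqrt d\,\mathbb E\|D_k\|\ge-CJ^2 .$$
By (1) and (5),
$$\mathbb E\sum_{t\le k}\sum_zq_{t-1}(z)\ell_t^\top(z-u)\ge\frac1{\gamma J}\Big(\frac{ce^{bJ/2}}{J^2}-CJ^2\Big)\ge\frac4\gamma ,$$
because $J$ is large when $\Gamma$ is. The expected regret is therefore at least
$$\frac{4(1-\gamma)}\gamma-\gamma Bn\ge\frac2\gamma-\frac B{\gamma(\Gamma-e)}\ge\frac1\gamma .\qquad∎$$

### 5.5 Product classes with a tiny mixing coefficient

We now make the example of Section 4 rigorous.

**Proposition 15** *Let $\mathcal S$ be a product class with $m\ge2$. There is a constant $C_4$ such that, if*
$$0<\gamma\le C_0/n,\qquad\Lambda=\ln(1/\gamma)\le n^{3/4},\qquad\eta\ge C_4(\ln n)/n,$$
*then $R_n(\gamma,\eta)\ge cn\min\{1,\eta n/\Lambda\}^2$.*

**Proof:** Fix $u$, and let $\mathcal N$ be the set of actions that differ from $u$ in exactly one game. The vectors $z-u$, $z\in\mathcal N$, form a basis of $W$. Every action can be written as
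$$V=u+\sum_{z\in\mathcal N}\xi_z(z-u),$$
where $\xi_z$ indicates whether $V$ uses the arm in which $z$ differs from $u$. Each $\xi_z$ is a linear function of $V$. For $V$ with law $p$, put
$$x_z=\theta^\top(z-u),\qquad\pi_z=\mathbb P\{\xi_z=1\},\qquad\rho_{zz'}=\mathbb P\{\xi_{z'}=1\mid\xi_z=1\}.$$

*The effect of one draw.* Suppose that $\varepsilon$ is small, $\gamma\le\varepsilon$, and $x_z\ge\ln(1/\varepsilon)-4$ for all $z\in\mathcal N$. Since $q$ is a product distribution and $\mu$ has full support,
$$1-p(u)\le C\varepsilon,\qquad p(z)\asymp\pi_z\asymp e^{-x_z}+\gamma,\qquad\rho_{zz'}\le C\Big(\varepsilon+\frac\gamma{\pi_z}\Big)\quad(z'\ne z). \tag{15}$$

For $w\in\mathcal N$, let $h=P^+w$ and $g_z=\pi_wh^\top(z-u)$. If $w$ is drawn and has loss $y$, then $x_z$ increases by $\eta yg_z/\pi_w$. Lemma 2 gives $|g_z|\le C$.

The equation $Ph=w$ implies $\mathbb E[h^\top V]=1$ and $\mathbb E[(h^\top V)\xi_z]=\mathbb 1\{z=w\}$. The first identity gives
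$$\pi_wh^\top u=\pi_w-\sum_z\pi_zg_z=O(\varepsilon).$$
Multiplying the second by $\pi_w/\pi_z$, we get
$$g_z=\mathbb 1\{z=w\}-\sum_{z'\ne z}\rho_{zz'}g_{z'}+O(\varepsilon). \tag{16}$$
In particular, by (15),
$$g_z=\mathbb 1\{z=w\}+O(\varepsilon+\gamma/\pi_z). \tag{17}$$

*Parameters.* We choose a small constant $\beta'$, then a large constant $K$, and then a large $C_4$. The constants in (15)–(17) do not depend on these choices. Put
$$\varepsilon=\frac Kn,\qquad\varepsilon'=\min\Big\{\varepsilon,\frac{\beta'\eta}\Lambda\Big\},\qquad\kappa=\Big(\varepsilon+\frac\gamma{\varepsilon'}\Big)\ln\frac\varepsilon\gamma .$$
We check that $\kappa$ can be made smaller than any given constant.

- The first term satisfies $\varepsilon\ln(\varepsilon/\gamma)\le Kn^{-1/4}$.
- If $\varepsilon'=\varepsilon$, the second term is small because $\varepsilon/\gamma\ge K/C_0$.
- If $\varepsilon'<\varepsilon$, then $\Lambda>\beta'\eta/\varepsilon\ge4\ln n$ for large $C_4$, and $\varepsilon'\ge n^{-2}$. The second term is then at most $\Lambda e^{-\Lambda/2}$.

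In both cases $\varepsilon'\ge\max\{\gamma,n^{-2}\}$ and $\varepsilon+\gamma/\varepsilon'\le\kappa$.

*Pushes.* Suppose that the hypotheses of (15) hold and that $\pi_z\ge c\varepsilon'$ for all $z\in\mathcal N$. Let $z\in\mathcal N$ and
$$0\le X\le\min\{\eta/(2\pi_z),\ \ln(\varepsilon/\gamma)\}.$$
By (17), the opponent can choose $\lambda\in[0,1]$ so that, under the loss vector $\lambda(\mathbf 1-u)$, a draw of $z$ increases $x_z$ by exactly $X$. Such a draw changes every other $x_{z'}$ by at most $C\kappa\le1$.

To *push $z$ by $X$*, the opponent plays this vector until an action other than $u$ is drawn, for at most $\lceil n/10\rceil$ rounds. The push succeeds if $z$ comes first. By (11) and (15), this has probability at least $cn\pi_z$.

*The opponent.* Fix $v,w\in\mathcal N$ that differ from $u$ in different games. The opponent takes the following steps, and ends the game if one of them fails.

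1. Steer to a state with $|x_z-\ln(1/\varepsilon)|\le1$ for all $z\in\mathcal N$.
2. Push $w$ by $\ln(\varepsilon/\varepsilon')$.
3. Push $v$ by $\ln(\varepsilon/\varepsilon')$.
4. Push $v$ by $\ln(\varepsilon'/\gamma)$.

Step 1 is Lemma 9, applied with $\delta=1/\sqrt d$ to the vertex $a$ defined by $a^\top(z-u)=1$ on $\mathcal N$. For large $K$ it takes at most $n/10$ rounds. Afterwards each $x_z$ stays within $4$ of $\ln(1/\varepsilon)$ plus the pushes applied to $z$. So the hypotheses for a push hold before each of steps 2–4.

In steps 2 and 3, the pushed action has $\pi_z\asymp\varepsilon$, and $X\le2\ln n\le\eta/(2\pi_z)$ for large $C_4$. In step 4, $\pi_v\asymp\varepsilon'$, and $X\le\Lambda\le\beta'\eta/\varepsilon'\le\eta/(2\pi_v)$ for small $\beta'$. So all three pushes are feasible. The four steps succeed with probability at least $cn\varepsilon'$.

*The accident.* Now $|x_v-\Lambda|\le4$, so $\pi_v\asymp\gamma$. Also $\pi_w\asymp\varepsilon'$, and $\pi_z\ge c\varepsilon'$ for all $z\ne v$. Consider a draw of $w$. By (17), $g_z=\mathbb 1\{z=w\}+O(\kappa)$ for $z\ne v$. Substituting this in (16) gives
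$$g_v=-\rho_{vw}+O(\kappa).$$
Since $v$ and $w$ belong to different games,
$$\rho_{vw}\ge\frac{\gamma\,\mu\{\xi_v=\xi_w=1\}}{\pi_v}\ge c .$$
Thus $g_v\le-c$, with a constant that does not depend on $\beta'$, $K$ or $C_4$.

The opponent plays $\mathbf 1-u$ from now on. With probability at least $cn\varepsilon'$, the action $w$ comes first within $\lceil n/10\rceil$ rounds. After that draw,
$$x_v\le\Lambda+4-\frac{c\eta}{\varepsilon'}\le-\frac{c\eta}{2\varepsilon'}\le-\frac{c\eta n}{2K},$$
where we used $\eta/\varepsilon'\ge\Lambda/\beta'$ with $\beta'$ small. At least $n/4$ rounds remain, so Lemma 10 gives conditional expected regret at least $cn$.

The action $u$ is optimal in every round. The expected regret is therefore at least $cn(n\varepsilon')^2$, which proves the proposition. ∎

### 5.6 Putting the bounds together

**Proof of Theorem 1:** The upper bounds in (i), (ii) and (iii) are parts (a), (c) and (d) of Proposition 7. The upper bound in (iv) follows from part (b) if $\gamma=0$, from part (d) if $\ln(1/\gamma)<(\ln n)^{3/2}$, and from Proposition 8 otherwise.

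The lower bound in (i) is Lemma 6. For $\gamma\ge C_0/n$, the lower bound in (ii) follows from Lemma 6 and Proposition 14. For $1/n\le\gamma\le C_0/n$, the expressions in (ii), (iii) and (iv) are all of order $n/\ln n$. It therefore suffices to prove the lower bounds in (iii) and (iv) for all $\gamma\le C_0/n$.

Suppose $\mathcal S$ is not a product class. Use situation (A) with $\varepsilon=K/n$, where $K$ is a constant so large that $\gamma\le\beta\varepsilon$ and $n\ge C_2/\varepsilon$. If $\eta\ge C_2\varepsilon\ln(1/\varepsilon)$, Proposition 13 gives regret $cn$. Otherwise Lemma 6 gives regret $cn/\ln n$.

Suppose $\mathcal S$ is a dependent product class, and let $\Lambda=\ln(1/\gamma)$. Lemma 6 always gives regret $c\sqrt n$, which settles the case $\Lambda\ge n^{3/4}$. For smaller $\Lambda$ there are two cases.

- If $\eta n\le\max\{C_4\ln n,\ \Lambda^{2/3}\}$, Lemma 6 gives regret $c\min\{n/\ln n,\ n\Lambda^{-2/3}\}$.
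- Otherwise Proposition 15 gives regret $cn\min\{1,\eta n/\Lambda\}^2\ge cn\Lambda^{-2/3}$.

This completes the proof. ∎

## 6 Applications

To apply Theorem 1 we need to know whether a class is a product. The following test uses the same pairwise probabilities that determine the eigenvalues in [7].

**Lemma 16** *Let $V$ be uniform on $\mathcal S$, and join two coordinates if the corresponding entries of $V$ are correlated. If the resulting graph is connected and $N>d$, then $\mathcal S$ is not a product class.*

**Proof:** In a product class, different blocks of $V$ are independent. Connectedness would force a single block, so $\mathcal S$ would be linearly independent. This contradicts $N>d$. ∎

### 6.1 The multitask bandit problem

The class of $m\ge2$ parallel games with $R\ge2$ arms each is a dependent product. Here $B=m$, $r\le mR$ and $N=R^m$. By Proposition 7(b), ComBand without exploration achieves expected regret at most
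$$3m^2\sqrt{nR\ln R},$$
which is the order obtained in [7] with exploration.

On the other hand, let $\eta=n^{-1/2}$ and $e^{-\sqrt n}\le\gamma\le1/n$. Then Proposition 15 shows that the worst-case regret is linear in $n$.

### 6.2 Stars

The stars of $K_m$, $m\ge3$, have Gram matrix $(m-2)I+\mathbf 1\mathbf 1^\top$. They are linearly independent, so part (i) of Theorem 1 applies.

### 6.3 Permutations, spanning trees, cuts, cycles, and subsets

**Proposition 17** *None of the following is a product class:*

- *the perfect matchings of $K_{m,m}$, for $m\ge4$;*
- *the spanning trees of $K_m$, for $m\ge4$;*
- *the balanced cuts of $K_{2m}$, for $m\ge4$;*
- *the Hamiltonian cycles of $K_m$, for $m\ge5$;*
- *the $m$-sized subsets of $d$ elements, for $2\le m\le d-2$.*

**Proof:** In each case $N>d$. The table gives the probability that a uniform action contains one given edge, and the probability that it contains two given adjacent edges. In the last row, read "element" for "edge" and "distinct" for "adjacent". The values are computed in [7, Section 6].

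| class | one edge | two adjacent edges |
|---|---|---|
| perfect matchings | $1/m$ | $0$ |
| spanning trees | $2/m$ | $3/m^2$ |
| balanced cuts | $m/(2m-1)$ | $m/(4m-2)$ |
| Hamiltonian cycles | $2/(m-1)$ | $2/((m-1)(m-2))$ |
| subsets | $m/d$ | $m(m-1)/(d(d-1))$ |

In every row the second probability differs from the square of the first. So adjacent edges are correlated, and Lemma 16 applies. ∎

For all these classes, and any fixed $\mu$ of full support, ComBand can attain regret $O(\sqrt n)$ if and only if $\gamma=\Theta(n^{-1/2})$. If exploration is switched off and the customary learning rate $\eta=\Theta(n^{-1/2})$ is kept, Proposition 13 gives a fixed loss sequence on which the expected regret is linear.

## 7 Conclusions

For classes whose actions have equally many ones, the exploration term of ComBand can be removed exactly when the class is a product of linearly independent sets. On all other such classes, the usual order $n^{-1/2}$ of the mixing coefficient is the only one that yields regret of order $\sqrt n$. On products of two or more games, it is the only positive choice above $\exp(-\Omega(n^{3/4}))$ that does so.

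Three questions remain open. Our constants depend on $\mathcal S$ and $\mu$, and we have not determined how large $n$ must be, in terms of $d$, before the lower bounds take effect. The opponents in Propositions 14 and 15 react to the forecaster's draws, and we do not know whether oblivious ones can force the same rates. Finally, we have kept $\eta$ and $\gamma$ constant during the game. Learning rates that adapt to the observed pseudo-losses may be able to limit the damage done by an accident.
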